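# HOW MANY LOWER LEVEL WEIGHTS DOES A BILEVEL PROBLEM NEED WHEN BOTH LEVELS ARE MULTIOBJECTIVE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bilevel problem with $l$ objectives for the leader and a convex lower level with $r$ objectives splits into a continuum of problems with a scalar follower, one for each weight vector. We ask how many of them are needed to recover the leader's Pareto front within $\varepsilon$ by exactly feasible points. Put $k=\min\{l,r\}-1$. Suppose that the data are semialgebraic, or definable in an o-minimal structure, and that the leader's outcome set is compact. We prove that $O(\varepsilon^{-k})$ weights suffice for the front, and that $O(\varepsilon^{-k/2})$ weights suffice simultaneously for all normalized monotone $C^{1,1}$ utility functions of the leader. Both exponents are attained by quadratic problems. No constraint qualification is needed, and the follower's response may be multivalued and discontinuous. For $C^\infty$ data, on the other hand, order $\varepsilon^{-(l-1)}$ can be necessary for the front even when $r=2$. The main tool is a desingularization theorem in several parameters: every bounded definable set-valued mapping is Lipschitz for the Hausdorff distance in finitely many definable charts that cover its domain.

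**Key words:** *bilevel programming, multiobjective programming, weighted sums, o-minimal structures, metric entropy*

**Mathematics Subject Classification:** *90C29, 90C31, 49J53, 03C64*

## 1 Introduction

In a bilevel program the leader decides first, and the follower answers by solving an optimization problem. Either of them may have several objectives. Bonnel and Morgan [3] and Dempe, Gadhi and Zemkoho [7] treated a scalar leader with a multiobjective follower. Ye [21] treated a multiobjective leader with a scalar follower. For several objectives at both levels, Eichfelder [11] gave a numerical method, and Li, Wan and Zhao [15] derived necessary optimality conditions. The problem of [15] is

$$(BMOP)\qquad \min_{x,y}\ F(x,y)\quad s.t.\quad x\in X,\ \ y\in\psi_{we}(x). \tag{1.1}$$

Here $F:R^n\times R^m\to R^l$ and $X=\{x:G(x)\le0,\ H(x)=0\}$. The set $\psi_{we}(x)$ consists of the weakly efficient solutions of

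$$\min_y\ f(x,y)\quad s.t.\quad y\in K(x):=\{y:g(x,y)\le 0\}, \tag{1.2}$$

where $f:R^n\times R^m\to R^r$.

Let $Z=\{z\in R^r_+:\sum_i z_i=1\}$, and let $\psi(x,z)$ be the set of minimizers of $\langle z,f(x,\cdot)\rangle$ on $K(x)$. For a convex lower level, the approach of [15] hands the weight $z$ to the leader:

$$\min_{x,y,z}\ F(x,y)\quad s.t.\quad x\in X,\ z\in Z,\ y\in\psi(x,z). \tag{1.3}$$

Freezing $z$ in (1.3) gives a problem $(P_z)$ of the type studied by Ye. Li, Wan and Zhao stress that BMOP differs from Ye's problem. We ask how large the difference is:

*How many problems $(P_z)$ are needed to reproduce the leader's Pareto front of BMOP within $\varepsilon$?*

If $r=1$, there is only one weight. If $l=1$, the weight of one optimal solution is enough. The question therefore arises only when both levels are multiobjective, and we have not found it in the literature.

Known arguments give two partial answers. A grid in the leader's outcome space, as in Papadimitriou and Yannakakis [17], gives $O(\varepsilon^{-(l-1)})$ weights. If only weighted sums of the leader's objectives matter, the polytope approximation of Dudley [10] and Bronshtein and Ivanov [4] gives $O(\varepsilon^{-(l-1)/2})$. These bounds do not improve when the follower has few objectives.

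Alternatively, a grid in $Z$ gives $O(\varepsilon^{-(r-1)})$ weights if $F$ is Lipschitz and $\psi(x,\cdot)$ is Lipschitz uniformly in $x$. Recent work on distributing weights in single level problems [13] also relies on a unique, regular response. But $\psi(x,\cdot)$ jumps already for linear followers, and it can have an arbitrarily small Hölder exponent for strictly convex polynomial ones.

We remove these regularity requirements. Let $l,r\ge2$ and

$$k:=\min\{l,r\}-1 .$$

Assume that the lower level is convex, that the data are definable in an o-minimal structure, and that the leader's outcome set is a nonempty closed subset of $[0,1]^l$. We prove the following.

1. $O(\varepsilon^{-k})$ weights reproduce the front within $\varepsilon$ (Theorem 4.1).
2. $O(\varepsilon^{-k/2})$ weights are $\varepsilon$-optimal for all normalized monotone $C^{1,1}$ utility functions at once (Theorem 5.2).

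In both cases every run of a greedy procedure meets the bound. For polynomial data the constants depend only on the degrees and dimensions. Both exponents are sharp. If $r<l$, both statements become false when definability is replaced by $C^\infty$ smoothness (Theorems 4.4 and 5.3).

The proofs rest on Theorem 3.3: a bounded definable family of sets with $d$ parameters is Lipschitz for the Hausdorff distance in finitely many $d$-dimensional charts. The closest earlier result is the desingularization of tame sweeping processes by Daniilidis and Drusvyatskiy [5]. It extends Kurdyka's inequality [14] and essentially gives the case $d=1$.

For several parameters, Daniilidis and Pang [6] proved local Lipschitz continuity outside a set of lower dimension, and Valette [19] obtained trivializations that are Lipschitz in the parameter on compact subsets of strata. The constants in such results may blow up near the exceptional set, so they do not give the counts above. Walsberg [20] studied the topology of definable metric spaces, including Hausdorff metrics, and Onshuus and Quiroz [16] bounded the entropy of definable families in integral metrics. We obtain the sharp entropy order for the Hausdorff distance (Corollary 3.4 and Remark 3.5).

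Section 2 collects definitions and known facts. Section 3 proves the desingularization theorem and applies it to (1.3). Sections 4 and 5 count weights for dominance and for utility functions respectively.

## 2 Preliminaries

Norms are Euclidean unless indicated, and $e^l=(1,\dots,1)\in R^l$. Inequalities between vectors are componentwise. The Hausdorff distance $d_H$ of two nonempty bounded sets is unchanged by taking closures. If both sets lie in a ball $B$, then

$$d_H(A,A')=\sup_{a\in B}|\operatorname{dist}(a,A)-\operatorname{dist}(a,A')|. \tag{2.1}$$

### 2.1 Tame geometry

We fix an o-minimal structure on the real field and call its sets *definable*. A single-valued or set-valued mapping is definable if its graph is. The reader may think of semialgebraic sets, although larger structures also contain $\exp$ and $\log$ [9]. A *definable family* is the family of sections of a definable set. Every set described by a first-order formula in definable sets is definable.

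**Proposition 2.1** ([8, 9]).

(i) *A definable set-valued mapping with nonempty values has a definable selection (definable choice).*

(ii) *A definable set is a finite union of cells, each definably homeomorphic to a cube $(0,1)^j$. The largest such $j$ is its dimension, which is invariant under definable bijections and under closure.*

(iii) *A definable subset of $R^d$ has dimension less than $d$ if and only if it has empty interior, and if and only if it is Lebesgue null.*

(iv) *A definable mapping on an open subset of $R^d$ is $C^1$ outside a closed definable null set.*

(v) *In a definable family of subsets of $R$, the number of connected components is bounded.*

The next result is the o-minimal form of the Yomdin–Gromov parametrization.

**Proposition 2.2** ([18, Theorem 2.3 and Section 5]; see also [2]). *A nonempty bounded definable set of dimension at most $d$ is the union of the images of finitely many definable Lipschitz mappings defined on $(0,1)^d$. For a definable family of such sets inside a common bounded set, the number of mappings and their Lipschitz constants can be bounded independently of the member of the family.*

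### 2.2 Multiobjective optimization

Let $\Upsilon$ be the feasible set of (1.1). For $z\in Z$ and $W\subset Z$ put

$$\Upsilon(z):=\{(x,y):x\in X,\ y\in\psi(x,z)\},\qquad \Upsilon(W):=\bigcup_{z\in W}\Upsilon(z).$$

We use the following assumptions.

**(A1)** All components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex, for every $x\in X$.

**(A2)** $F(\Upsilon)$ is a nonempty closed subset of $[0,1]^l$.

**(A3)** $F,G,H,f,g$ are definable.

A nonempty compact outcome set can always be brought into the form (A2) by translating and rescaling $F$.

**Proposition 2.3** ([7], [15, Theorem 3.1]). *Under (A1), $\psi_{we}(x)=\bigcup_{z\in Z}\psi(x,z)$ for $x\in X$. Hence $\Upsilon=\Upsilon(Z)$.*

The *Pareto front* $E$ consists of those $p\in F(\Upsilon)$ for which no other $p'\in F(\Upsilon)$ satisfies $p'\le p$. A point of $\Upsilon$ is *efficient* if its value lies in $E$. Under (A2),

$$\text{for every }p\in F(\Upsilon)\text{ there is }p^*\in E\text{ with }p^*\le p. \tag{2.2}$$

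To see this, minimize the sum of the coordinates over the compact set $\{p'\in F(\Upsilon):p'\le p\}$.

**Definition 2.4.** A set $W\subset Z$ *$\varepsilon$-covers* a point $(x,y)\in\Upsilon$ if some $(x',y')\in\Upsilon(W)$ satisfies $F(x',y')\le F(x,y)+\varepsilon e^l$. We write $N_1(\varepsilon)$ for the least size of a set that $\varepsilon$-covers every point of $\Upsilon$.

**Definition 2.5.** Let $\mathcal U$ be the class of $C^1$ functions $u:[0,1]^l\to R$ that are nondecreasing in each variable, satisfy $\|\nabla u\|\le1$, and have a $1$-Lipschitz gradient. We call them utility functions, although they are minimized. A set $W\subset Z$ *$\varepsilon$-serves* $u$ if some $(x',y')\in\Upsilon(W)$ satisfies $u(F(x',y'))\le\min_\Upsilon u\circ F+\varepsilon$. We write $N_2(\varepsilon)$ for the least size of a set that $\varepsilon$-serves every $u\in\mathcal U$.

The class $\mathcal U$ contains all weighted sums $\langle\lambda,\cdot\rangle$ with $\lambda\ge0$ and $\|\lambda\|\le1$. Its members need not be definable. In both definitions $(x',y')$ is exactly feasible for BMOP.

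## 3 The reparametrization of the weights

In this section we show that, outside a set of lower dimension, the motion of a definable family of sets with $d$ parameters is controlled by $d$ of its points. We first need a bound on derivatives.

**Lemma 3.1.** *Let $Q\subset(0,1)^d$ be an open cube, and let $(M,z)\mapsto\sigma_M(z)$ be a bounded definable mapping from $(0,\infty)\times Q$ to $R^\nu$. Then $\sup_M\int_Q\|D\sigma_M(z)\|\,dz<\infty$.*

*Proof.* Let $b$ bound $\|\sigma_M(z)\|$. Restrict one component of $\sigma_M$ to a line parallel to a coordinate axis. As $M$ and the line vary, the sets on which this restriction has a positive derivative form a definable family. So do the sets on which it has a negative derivative. By Proposition 2.1(v), all these sets have at most $c$ components, for some fixed $c$.

On each component the restriction is monotone, so the absolute value of its derivative has integral at most $2b$ there. By Fubini's theorem, each entry of $D\sigma_M$ has $L^1$ norm at most $4bc$. □

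**Lemma 3.2.** *Let $d\ge1$, and let $S:(0,1)^d\rightrightarrows R^\nu$ be definable, with nonempty compact values in a closed ball $B$. There are a definable open set $U\subset(0,1)^d$ with null complement in $(0,1)^d$, and definable $C^1$ selections $\sigma_1,\dots,\sigma_d$ of $S$ on $U$, such that every point of $U$ has a neighborhood in which*

$$d_H(S(z),S(z'))\le\|z-z'\|+2\sum_{i=1}^d\|\sigma_i(z)-\sigma_i(z')\|. \tag{3.1}$$

*Proof.* For $a\in B$ put $h_a(z):=\operatorname{dist}(a,S(z))$, and define

$$\Xi(z):=\{\nabla h_a(z):a\in B,\ h_a\text{ is differentiable at }z\}.$$

The mapping $\Xi$ is definable.

*Step 1. For almost every $z$, the mapping $S$ is $d_H$-continuous at $z$ and $\Xi(z)\neq\emptyset$.*

Let $A$ be a countable dense subset of $B$. By Proposition 2.1(iv), for almost every $z$ all the functions $h_a$, $a\in A$, are differentiable at $z$. Fix such a $z$. Then $\Xi(z)\ne\emptyset$. For $\delta>0$, choose a finite $\delta$-net of $B$ inside $A$. Since $|h_a-h_{a'}|\le\|a-a'\|$, formula (2.1) gives $\limsup_{z'\to z}d_H(S(z'),S(z))\le2\delta$. Hence $S$ is continuous at $z$.

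*Step 2. Gradients are bounded by the velocities of nearest points.*

Let $\xi$ be a definable selection of $\Xi$ on an open set. By definable choice there are definable mappings $a$ and $\sigma$ such that $\xi(z)$ is the gradient of the function $h_{a(z)}$ at $z$, and $\sigma(z)$ is a point of $S(z)$ nearest to $a(z)$. We call $\sigma$ a *contact selection* for $\xi$.

Fix $z$ and put $a=a(z)$. For $v\in R^d$ and small $t>0$ we have $\sigma(z+tv)\in S(z+tv)$, and therefore

$$h_a(z+tv)-h_a(z)\le\|a-\sigma(z+tv)\|-\|a-\sigma(z)\|\le\|\sigma(z+tv)-\sigma(z)\|.$$

Divide by $t$, let $t\downarrow0$, and repeat with $-v$. At every point where $\sigma$ is differentiable we obtain

$$|\langle\xi(z),v\rangle|\le\|D\sigma(z)v\|\qquad\text{for all }v\in R^d. \tag{3.2}$$

*Step 3. For almost every $z$, the set $\Xi(z)$ is bounded.*

Otherwise, the definable set of points where $\Xi(z)$ is unbounded contains an open cube $Q$. Choose $\xi_M(z)\in\Xi(z)$ with $\|\xi_M(z)\|\ge M$, together with contact selections $\sigma_M$, definably in $(M,z)\in(0,\infty)\times Q$. By (3.2) and Proposition 2.1(iv), $\|D\sigma_M\|\ge M$ almost everywhere on $Q$. All $\sigma_M$ take values in $B$, so this contradicts Lemma 3.1.

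*Step 4. Choice of the $d$ selections.*

The exceptional sets in Steps 1 and 3 are definable and null, so their closures are null too. Remove these closures and call the remaining open set $U_0$. We claim that for $z\in U_0$ there are $\xi_1,\dots,\xi_d\in\Xi(z)$ with

$$|\langle\xi,v\rangle|\le2\sum_{i=1}^d|\langle\xi_i,v\rangle|\qquad\text{for all }\xi\in\Xi(z),\ v\in R^d. \tag{3.3}$$

Let $j$ be the dimension of the span of $\Xi(z)$. The case $j=0$ is trivial. Otherwise, the $j$-volumes of the parallelepipeds spanned by $j$ elements of $\Xi(z)$ have a finite positive supremum. Choose $\xi_1,\dots,\xi_j$ attaining at least half of it. By Cramer's rule, every $\xi\in\Xi(z)$ is a combination of these vectors with coefficients in $[-2,2]$. Completing the list by arbitrary elements of $\Xi(z)$ gives (3.3).

Condition (3.3) is first-order, so the $\xi_i$ can be chosen as definable functions of $z\in U_0$. Let $\sigma_i$ be contact selections for them. Let $U\subset U_0$ be a definable open set with null complement on which all $\sigma_i$ are $C^1$. By (3.2) and (3.3), whenever $a\in B$ and $h_a$ is differentiable at $z\in U$,

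$$|\langle\nabla h_a(z),v\rangle|\le2\sum_{i=1}^d\|D\sigma_i(z)v\|\qquad\text{for all }v\in R^d. \tag{3.4}$$

*Step 5. Integration.*

Around a given point of $U$, take an open ball $V\subset U$ such that $\|D\sigma_i(\zeta)-D\sigma_i(\zeta')\|\le1/(2d)$ for all $i$ and all $\zeta,\zeta'\in V$. Let $z,z'\in V$, put $v=z'-z$, and let $\rho$ be the right-hand side of (3.1). Since $\sigma_i(z')-\sigma_i(z)=\int_0^1D\sigma_i(z+tv)v\,dt$, we have

$$2\sum_{i=1}^d\|D\sigma_i(\zeta)v\|\le\rho\qquad\text{for all }\zeta\in V.$$

Fix $a\in B$. The set where $h_a$ is not differentiable is definable and null. By Fubini's theorem, for almost every small $w\in R^d$, the set of $t\in[0,1]$ for which $z+w+tv$ belongs to it is null. Being definable, this set of $t$ is finite.

For such $w$, the function $t\mapsto h_a(z+w+tv)$ is continuous by Step 1. By (3.4), its derivative is bounded in absolute value by $\rho$ outside a finite set. Hence $|h_a(z'+w)-h_a(z+w)|\le\rho$. Let $w\to0$ and take the supremum over $a\in B$. By (2.1), this gives (3.1). □

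For $d=1$, the selection $\sigma_1$ plays the role of the talweg in [5, 14]. The volume maximization in Step 4 is the classical construction of an Auerbach basis, also known as a barycentric spanner [1]. It allows $d$ selections to control all directions at once.

**Theorem 3.3.** *Let $T$ be a definable set of dimension at most $d$. Let $S:T\rightrightarrows R^\nu$ be definable, with nonempty values in a common bounded set. Then there are finitely many definable mappings $\theta_j:(0,1)^d\to T$ whose images cover $T$, and a constant $L$, such that*

$$d_H\big(S(\theta_j(w)),S(\theta_j(w'))\big)\le L\|w-w'\|\qquad\text{for all }j\text{ and all }w,w'\in(0,1)^d.$$

*Proof.* We may replace each $S(z)$ by its closure. We use induction on $d$. If $d=0$, then $T$ is finite and the claim is clear.

Let $d\ge1$. Definable subsets of $T$ of dimension less than $d$ are covered by the induction hypothesis, after composing with a projection $(0,1)^d\to(0,1)^{d-1}$. By Proposition 2.1(ii), it remains to treat one cell of dimension $d$. After a definable homeomorphism we may assume that $T=(0,1)^d$.

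Take $U$ and $\sigma_1,\dots,\sigma_d$ from Lemma 3.2. The set $T\setminus U$ has dimension less than $d$, so only $U$ has to be covered. The graph

$$\Sigma:=\{(z,\sigma_1(z),\dots,\sigma_d(z)):z\in U\}$$

is bounded, definable and of dimension $d$. By Proposition 2.2, it is the union of the images of finitely many definable mappings on $(0,1)^d$ with a common Lipschitz constant $L_0$. Each of them has the form $(\theta,\sigma_1\circ\theta,\dots,\sigma_d\circ\theta)$, and the images of the mappings $\theta$ cover $U$.

By (3.1), $S\circ\theta$ is Lipschitz with constant $(2d+1)L_0$ near every point of the cube. Subdividing segments shows that the same constant works on the whole cube. □

The following consequence is uniform in an additional parameter $t$, which will stand for the coefficients of the problem.

**Corollary 3.4.** *Let $T$ be a definable set of pairs $(t,z)$ whose sections $T_t$ have dimension at most $d$. Let $S:T\rightrightarrows R^\nu$ be definable, with nonempty values in a common bounded set. There is a constant $C$ with the following property. If $0<\delta\le1$ and $z^1,\dots,z^J\in T_t$ satisfy*

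$$d_H(S(t,z^i),S(t,z^j))\ge\delta\qquad\text{for }i\ne j,$$

*then $J\le C\delta^{-d}$.*

*Proof.* Apply Theorem 3.3 to the whole of $T$, whose dimension we call $d'$. We obtain mappings $\theta_1,\dots,\theta_b$ and a constant $L$. We may assume that $L\ge1$ and that $L$ exceeds the diameter of the common bounded set.

By definable choice there is a definable mapping $\Theta:T\to\{1,\dots,b\}\times(0,1)^{d'}$ such that $\Theta(t,z)=(j,w)$ implies $\theta_j(w)=(t,z)$. It is injective, and

$$d_H(S(t,z),S(t,z'))\le L\|\Theta(t,z)-\Theta(t,z')\|.$$

Indeed, this is Theorem 3.3 if the two first coordinates agree. Otherwise the right-hand side is at least $L$.

The sets $\Theta(\{t\}\times T_t)$ form a definable family inside a bounded set, and they have dimension at most $d$. Apply Proposition 2.2 and subdivide the cubes. Each member of the family is then covered by at most $C\delta^{-d}$ sets of diameter less than $\delta/L$, where $C$ does not depend on $t$ or $\delta$. Each covering set contains at most one of the points $\Theta(t,z^i)$. □

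**Remark 3.5.** Suppose in Theorem 3.3 that $\dim T=d\ge1$ and that the closures of the sets $S(z)$ are pairwise distinct. Then the order $\delta^{-d}$ is exact. Indeed, by Step 1 of Lemma 3.2, the family of closures contains a homeomorphic copy of $[0,1]^d$. It therefore has positive $d$-dimensional Hausdorff measure [12, Chapter VII]. Hence a maximal $\delta$-separated subfamily has at least $c\delta^{-d}$ members, for some $c>0$ and all small $\delta$.

**Example 3.6.** The charts in Theorem 3.3 cannot in general be replaced by one homeomorphism of $T$, even when $S$ is continuous. Let $T=\{z\in R^2_+:z_1+z_2\le1\}$ and $S(0)=[0,1]\times\{0\}$. For $z\ne0$ let

$$S(z)=S(0)\cup\{\omega(z)\},\qquad\omega(z)=\Big(\frac{z_1}{z_1+z_2},\ z_1+z_2\Big).$$

This mapping is semialgebraic and continuous. Near any nonzero point, $d_H(S(z),S(z'))=\|\omega(z)-\omega(z')\|$. So $S$ has length at least $1$ along every path in $T\setminus\{0\}$ from $(0,s)$ to $(s,0)$.

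Let $\theta$ be a homeomorphism of $T$. As $s\downarrow0$, the points $\theta^{-1}(0,s)$ and $\theta^{-1}(s,0)$ can be joined in $T\setminus\{\theta^{-1}(0)\}$ by paths whose length tends to zero. Hence $S\circ\theta$ is not Lipschitz.

We now return to the auxiliary problem.

**Theorem 3.7.** *Let $A$ be a bounded definable set of feasible points $(x,y,z)$ of (1.3). There is a constant $C$ such that, for every $\varepsilon\in(0,1]$, some set $W\subset Z$ with $|W|\le C\varepsilon^{-(r-1)}$ has the following property: every point of $A$ is within distance $\varepsilon$ of a point of $A$ whose weight belongs to $W$.*

*Proof.* Let $S(z)$ be the set of points of $A$ with weight $z$. Its domain lies in $Z$ and so has dimension at most $r-1$. Take $W$ in this domain, maximal subject to $d_H(S(z),S(z'))\ge\varepsilon$ for distinct $z,z'\in W$. Corollary 3.4 bounds $|W|$. By maximality, every nonempty $S(z)$ is at Hausdorff distance less than $\varepsilon$ from some $S(z')$ with $z'\in W$. □

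Suppose that (A3) holds and that (1.3) has a bounded feasible set. Then $A$ may be the whole feasible set, in which case $W$ does not depend on $F$. It may also be the set of efficient solutions, or of local efficient solutions, or of points that satisfy the stationarity conditions (4.2)–(4.7) of [15] for some multipliers.

**Example 3.8.** In Theorem 3.7, both the freedom to move $x$ and the adaptation of $W$ to the problem are essential. Let $n=m=r-1$, $K(x)=[-2,2]^m$ and $X\subset[-1,1]^n$. For an odd integer $s\ge3$ put

$$f_r=\sum_{j=1}^m\frac{y_j^{s+1}}{s+1}+\langle x,y\rangle,\qquad f_i=f_r-y_i\quad(i<r).$$

The unique response is $y_j=(z_j-x_j)^{1/s}$.

First let $X=[-1,1]^n$, and require that $x$ stay fixed. To approximate the point $x=(z_1,\dots,z_{r-1})$, $y=0$, we need a weight $z'$ with $|z_j'-z_j|\le\varepsilon^s$ for all $j<r$. This forces order $\varepsilon^{-s(r-1)}$ weights.

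Next let $X=\{0\}$. A uniform grid of mesh $h$ produces no response with $0<y_1<h^{1/s}$. So a uniform grid also needs order $\varepsilon^{-s(r-1)}$ weights.

## 4 Number of weights via dominance

Suitable weights can be selected without computing the charts of Section 3.

**Procedure 1.** Start with $W=\emptyset$. While some efficient solution $(x,y)$ of BMOP is not $\varepsilon$-covered by $W$, choose one, and add to $W$ any weight $z$ with $y\in\psi(x,z)$.

Such a weight exists by Proposition 2.3. When the procedure stops, (2.2) shows that $W$ $\varepsilon$-covers all of $\Upsilon$.

**Theorem 4.1.** *Let $l,r\ge2$ and $0<\varepsilon\le1$. Under (A1) and (A2), every run of Procedure 1 stops after at most $(5/\varepsilon)^{l-1}$ steps. If (A3) also holds, every run stops after at most $C\varepsilon^{-k}$ steps, and so*

$$N_1(\varepsilon)\le C\varepsilon^{-k}.$$

*The constant $C$ is independent of $\varepsilon$ and of the run. For polynomial data it depends only on the degrees and on the numbers of variables, objectives and constraints.*

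*Proof.* Consider the first $J$ steps of a run. Let $z^j$ be the weight added in step $j$, and let $p^j\in E$ be the value of the solution chosen there. Put $S(z):=F(\Upsilon(z))$, so that $p^j\in S(z^j)$. By the rule of the procedure,

$$\max_{1\le s\le l}(p_s-p^j_s)>\varepsilon\qquad\text{for all }p\in S(z^i),\ i<j. \tag{4.1}$$

Let $i<j$ and $v=p^i-p^j$. By (4.1), $v$ has a coordinate greater than $\varepsilon$. Since $p^i\in E$, it also has a negative coordinate. Hence $|v_s-v_l|>\varepsilon/2$ for some $s<l$. The points $(p_s^j-p_l^j)_{s<l}$ of $[-1,1]^{l-1}$ are thus more than $\varepsilon/2$ apart in the maximum norm. It follows that

$$J\le\lceil4/\varepsilon\rceil^{l-1}\le(5/\varepsilon)^{l-1}.$$

Now assume (A3). Then $S$ is definable, its values lie in $[0,1]^l$, and its domain has dimension at most $r-1$. By (4.1),

$$d_H(S(z^i),S(z^j))\ge\operatorname{dist}(p^j,S(z^i))\ge\varepsilon\qquad\text{for }i<j.$$

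Corollary 3.4 gives $J\le C\varepsilon^{-(r-1)}$. The smaller of the two exponents is $k$.

For polynomial data of given degrees and dimensions, let $t$ be the vector of all coefficients. The set of $t$ for which (A2) holds is semialgebraic, and $S$ is semialgebraic in $(t,z)$. Hence Corollary 3.4 gives one constant for all these $t$. □

The lower bounds need two lemmas. For $d\ge1$ put $Q=[0,1/(2d)]^d$, and for $w\in[0,1]^d$ put

$$\Phi(w)=\Big(w_1,\dots,w_d,\ \frac1d\sum_{i=1}^d(1-w_i)^2\Big),\qquad
\lambda(w)=\frac13\Big(\frac{2(1-w_1)}d,\dots,\frac{2(1-w_d)}d,\ 1\Big).$$

Then $\Phi(w)\in[0,1]^{d+1}$. For $w\in Q$, every entry of $\lambda(w)$ is at least $1/(3d)$, and the sum of the entries lies in $[1/3,1]$.

**Lemma 4.2.** *For $w\in Q$ and $w'\in[0,1]^d$,*

$$\langle\lambda(w),\Phi(w')-\Phi(w)\rangle=\frac1{3d}\|w'-w\|^2. \tag{4.2}$$

*If moreover $\Phi(w')\le\Phi(w)+\varepsilon e^{d+1}$, then $\|w'-w\|_\infty\le3d\varepsilon$.*

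*Proof.* Expanding the squares gives (4.2). Under the additional assumption, $w_i'-w_i\le\varepsilon$ for every $i$. Also, (4.2) gives $0\le\lambda_i(w)(w_i'-w_i)+\varepsilon$, and so $w_i'-w_i\ge-3d\varepsilon$. □

**Lemma 4.3.** *There is a $C^\infty$ function $\pi:R^d\to[0,1]$ with the following property. If $\Lambda\subset R$, $\delta>0$, and for every $x\in Q$ there is $x'\in\pi^{-1}(\Lambda)$ with $\|x-x'\|_\infty\le\delta$, then $|\Lambda|\ge(16d\delta)^{-d}$.*

*Proof.* Put $\ell_j=2^{-j}(1+2^{-j})/(4d)$. Then $\ell_0=1/(2d)$ and $2\ell_j<\ell_{j-1}$. Let $[0,\ell_0]$ be the interval of level $0$. The intervals of level $j$ are the closed subintervals of length $\ell_j$ at the left and right ends of the intervals of level $j-1$. There are $2^j$ of them, and they are pairwise disjoint.

For $j\ge1$ choose a smooth compactly supported function $\chi_j:R\to[0,1]$ that equals $0$ on the left intervals of level $j$ and $1$ on the right ones. For $1\le i\le d$ put $\beta_{(j-1)d+i}(x)=\chi_j(x_i)$.

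Choose numbers $\alpha_s>0$ with $\alpha_1\le1/2$ and $\alpha_{s+1}\le\alpha_s/3$. Take them so small that all partial derivatives of $\alpha_s\beta_s$ up to order $s$ are bounded by $2^{-s}$. Then $\pi=\sum_s\alpha_s\beta_s$ is smooth, with values in $[0,1]$.

The products of intervals of level $j$ are $2^{jd}$ cubes in $Q$. On each of them $(\beta_1,\dots,\beta_{jd})$ is a constant vector of zeros and ones, and different cubes have different vectors. Let $x$ and $x'$ lie in different cubes, and let $s$ be the first position where their vectors differ. Then

$$|\pi(x)-\pi(x')|\ge\alpha_s-\sum_{s'>s}\alpha_{s'}\ge\alpha_s/2>0.$$

Thus the cubes of level $j$ have pairwise disjoint images under $\pi$.

If $16d\delta\ge1$, the assertion follows from $\Lambda\ne\emptyset$. Otherwise choose $j\ge1$ with $2^{-j-1}<8d\delta\le2^{-j}$. Then $\delta\le\ell_j/2$. Applying the hypothesis to the centers, we see that every cube of level $j$ meets $\pi^{-1}(\Lambda)$. Hence $|\Lambda|\ge2^{jd}\ge(16d\delta)^{-d}$. □

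**Theorem 4.4.** *Let $l,r\ge2$.*

(i) *There is a BMOP satisfying (A1)–(A3), with polynomial data of degree at most two and strongly convex lower level objectives, such that*

$$N_1(\varepsilon)\ge(12k^2\varepsilon)^{-k}\qquad\text{for all }\varepsilon\in(0,1].$$

(ii) *There is a BMOP satisfying (A1) and (A2), with $C^\infty$ data, box constraints and lower level objectives linear in $y$, such that*

$$N_1(\varepsilon)\ge\big(96(l-1)^2\varepsilon\big)^{-(l-1)}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* (i) Take $d=m=k$, $X=\{0\}$ and $K(x)=[0,1]^k$. Let $b^i$ be the $i$th unit vector for $i\le k$, and let $b^i=0$ for $k<i\le r$. Put

$$f_i(x,y)=\tfrac12\|y-b^i\|^2,\qquad F(x,y)=(\Phi(y),0,\dots,0)\in R^l. \tag{4.3}$$

Then $\psi(0,z)=\{(z_1,\dots,z_k)\}$. Since $r>k$, we have $\psi_{we}(0)=\{y\ge0:\sum_i y_i\le1\}\supset Q$. Assumptions (A1)–(A3) hold.

By Lemma 4.2, the points $y\in Q$ for which $(0,y)$ is $\varepsilon$-covered by a given weight lie in a cube of side $6k\varepsilon$. Comparing with the volume $(2k)^{-k}$ of $Q$ gives the bound.

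(ii) Take $d=n=l-1$, $X=Q$, $m=1$ and $K(x)=[-1,1]$. With $\pi$ from Lemma 4.3, put

$$f_1=(\pi(x)-1)y,\qquad f_i=\pi(x)y\quad(2\le i\le r),\qquad F=\tfrac12\big(\Phi(x)+y^2e^l\big). \tag{4.4}$$

Then $\langle z,f\rangle=(\pi(x)-z_1)y$. Hence $\psi(x,z)=[-1,1]$ if $\pi(x)=z_1$, and $\psi(x,z)\subset\{-1,1\}$ otherwise. In particular $\Upsilon=Q\times[-1,1]$, and (A1) and (A2) hold.

The bound is trivial for $\varepsilon\ge1/4$, so let $\varepsilon<1/4$. Suppose that $W$ $\varepsilon$-covers $\Upsilon$. For each $x\in Q$ there are $z\in W$ and $(x',y')\in\Upsilon(z)$ with $F(x',y')\le F(x,0)+\varepsilon e^l$. Since $F_1(x,0)\le1/4$ and $F_1(x',\pm1)\ge1/2$, we must have $|y'|<1$. Therefore $\pi(x')=z_1$.

Moreover $\Phi(x')\le\Phi(x)+2\varepsilon e^l$, so Lemma 4.2 gives $\|x'-x\|_\infty\le6d\varepsilon$. Now apply Lemma 4.3 with $\Lambda=\{z_1:z\in W\}$ and $\delta=6d\varepsilon$. □

**Remark 4.5.** Replace $\pi$ in (4.4) by a constant $c\in[0,1]$. The lower level is then linear, and one weight suffices. For $\varepsilon<1/4$, however, some weight must satisfy $z_1=c$ exactly. Thus no finite set of weights chosen independently of the data works for all quadratic problems.

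## 5 Number of weights via utility functions

When the leader's preferences are smooth, the exponent is halved. As in [4, 10], we approximate points together with their normals. Here the outcome set need not be convex, so we use proximal normals. Define

$$P:=\Big\{(p,\lambda)\in E\times R^l:\ \|\lambda\|\le1,\ \ \langle\lambda,p'-p\rangle+\tfrac12\|p'-p\|^2\ge0\ \text{ for all }p'\in F(\Upsilon)\Big\}.$$

Under (A2) and (A3) this set is bounded and definable.

**Lemma 5.1.** *Assume (A2). Let $p\in E$ minimize $u\in\mathcal U$ over $F(\Upsilon)$, and put $\lambda=\nabla u(p)$. Then $(p,\lambda)\in P$, and*

$$u(p')-u(p)\le2\|(p',\lambda')-(p,\lambda)\|^2\qquad\text{for all }(p',\lambda')\in P.$$

*Proof.* Since $\nabla u$ is $1$-Lipschitz on the cube, every $p'\in F(\Upsilon)$ satisfies

$$0\le u(p')-u(p)\le\langle\lambda,p'-p\rangle+\tfrac12\|p'-p\|^2.$$

Hence $(p,\lambda)\in P$. If $(p',\lambda')\in P$, then $\langle\lambda',p'-p\rangle\le\frac12\|p'-p\|^2$. Therefore

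$$u(p')-u(p)\le\langle\lambda-\lambda',p'-p\rangle+\|p'-p\|^2,$$

and the Cauchy–Schwarz inequality finishes the proof. □

**Procedure 2.** Start with $W=\emptyset$. While some $u\in\mathcal U$ is not $\varepsilon$-served by $W$, choose one. Take an efficient solution $(x,y)$ that minimizes $u\circ F$ on $\Upsilon$, and add to $W$ any weight $z$ with $y\in\psi(x,z)$.

An efficient minimizer exists by (A2), (2.2) and the monotonicity of $u$.

**Theorem 5.2.** *Let $l,r\ge2$ and $0<\varepsilon\le1$, and assume (A1)–(A3). Every run of Procedure 2 stops after at most $C\varepsilon^{-k/2}$ steps, and so*

$$N_2(\varepsilon)\le C\varepsilon^{-k/2}.$$

*The constant $C$ is independent of $\varepsilon$ and of the run. For polynomial data it depends only on the degrees and on the numbers of variables, objectives and constraints.*

*Proof.* Consider the two bounded definable mappings

$$S_1(z):=\{(p,\lambda)\in P:p\in F(\Upsilon(z))\},\qquad S_2(p):=P\cap(\{p\}\times R^l).$$

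The domain of $S_1$ lies in $Z$, so it has dimension at most $r-1$. The domain of $S_2$ lies in $E$. No two distinct points of $E$ are comparable, so $E$ has empty interior, and this domain has dimension at most $l-1$.

Consider the first $J$ steps of a run. Let $u_j$, $p^j$ and $z^j$ be the utility function, the value of the solution, and the weight chosen in step $j$. Put $\lambda^j=\nabla u_j(p^j)$. By Lemma 5.1,

$$(p^j,\lambda^j)\in S_2(p^j)\subset S_1(z^j).$$

Let $i<j$. The weight $z^i$ does not $\varepsilon$-serve $u_j$, so every $(p',\lambda')\in S_1(z^i)$ satisfies $u_j(p')-u_j(p^j)>\varepsilon$. By Lemma 5.1, the distance from $(p^j,\lambda^j)$ to $S_1(z^i)$ is at least $\delta:=\sqrt{\varepsilon/2}$. The same holds for its distance to the smaller set $S_2(p^i)$. Consequently

$$d_H(S_1(z^i),S_1(z^j))\ge\delta\quad\text{and}\quad d_H(S_2(p^i),S_2(p^j))\ge\delta .$$

Applying Corollary 3.4 to each mapping gives $J\le C\delta^{-(r-1)}$ and $J\le C\delta^{-(l-1)}$. This proves the bound. For polynomial data, both mappings are semialgebraic jointly in their argument and the coefficients, so the constant is uniform as in Theorem 4.1. □

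**Theorem 5.3.** *Let $l,r\ge2$ and $0<\varepsilon\le1$. For the quadratic problem (4.3),*

$$N_2(\varepsilon)\ge(48k^3\varepsilon)^{-k/2}.$$

*For the $C^\infty$ problem (4.4),*

$$N_2(\varepsilon)\ge\big(1536(l-1)^3\varepsilon\big)^{-(l-1)/2}.$$

*Both bounds hold even if only linear utility functions have to be served.*

*Proof.* For $w\in Q$ put $u_w(p)=\sum_{i=1}^{d+1}\lambda_i(w)p_i$. This function belongs to $\mathcal U$.

In problem (4.3) we have $d=k$. By (4.2), $y=w$ minimizes $u_w\circ F$, and a weight $z$ $\varepsilon$-serves $u_w$ only if $\|(z_1,\dots,z_k)-w\|\le\sqrt{3k\varepsilon}$. Hence $Q$ is covered by $N_2(\varepsilon)$ cubes of side $2\sqrt{3k\varepsilon}$. Comparing volumes gives the first bound.

In problem (4.4) we have $d=l-1$. The bound is trivial for $\varepsilon\ge1/6$, so let $\varepsilon<1/6$. By (4.2), all $(x',y')\in\Upsilon$ satisfy

$$u_w(F(x',y'))-u_w(F(w,0))\ge\frac1{6d}\|x'-w\|^2+\frac16(y')^2.$$

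Thus $(w,0)$ is a minimizer. If $(x',y')\in\Upsilon(z)$ is $\varepsilon$-optimal for $u_w$, then $\|x'-w\|\le\sqrt{6d\varepsilon}$ and $|y'|<1$. The latter forces $\pi(x')=z_1$. Lemma 4.3 with $\delta=\sqrt{6d\varepsilon}$ now gives the second bound. □

## 6 Conclusions

We measured the difference between BMOP and Ye's problem by the number of lower level weights that the leader needs. For a convex lower level, definable data and a compact outcome set, the worst-case order is $\varepsilon^{-k}$ for the Pareto front and $\varepsilon^{-k/2}$ for the utility class $\mathcal U$, where $k=\min\{l,r\}-1$. The level with fewer objectives therefore determines the exponent. For $C^\infty$ data the worst-case order for the front is $\varepsilon^{-(l-1)}$, for every $r\ge2$.

These results count weights and not arithmetic operations, since each step of the two procedures is a global optimization task. The constants in the definable bounds are not explicit, and their growth with the degrees and dimensions remains to be determined. A particular problem may also need fewer weights than the worst case. It would be useful to read its exponent from the optimality systems of [15].
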